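\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\DPP}{\mathrm{DPP_L}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\st}{\leq_{\rm st}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title{Nested landmark samples and the comparison of Christoffel functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nystr\"om landmarks are often drawn from a determinantal point process (DPP) whose kernel is being tuned or is only known approximately. We ask when a change of the kernel merely adds landmarks, so that the old sample can be realized as a subset of the new one. The standard sufficient condition is the Loewner order, which covers the ridge parameter but neither the bandwidth nor random features. We prove that two $\mathrm{L}$-ensembles are nested for every weighting of the data if and only if their weighted Christoffel functions are ordered. It follows that multiplying the kernel entrywise by a correlation matrix only adds points. In particular, Gaussian, Laplace and Mat\'ern samples grow as the bandwidth shrinks. Also, the spherical, Ginibre and hyperbolic ensembles grow with their intensity, which answers three questions of Lyons. Finally, for any unbiased random feature map, the samples computed from $1,2,3,\dots$ features can be coupled into an increasing sequence whose union is an exact DPP sample, and we bound the number of landmarks missing at each stage.
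\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel methods become affordable on large data sets when the $n\times n$ kernel matrix $K$ is replaced by a Nystr\"om approximation built on a few data points, the landmarks. Good landmarks are diverse and reach the sparse parts of the data. Determinantal point processes (DPPs) produce such sets, with a mean error known in closed form. \citet{FSS19} tied these processes to regularized Christoffel functions. They showed that each conditional inclusion probability of the DPP with matrix $K/(n\gamma)$ is a limit of inverse Christoffel functions, for suitable weights on the data, and they designed two selection algorithms on this basis.

Their experiments alter the matrix in three ways. The regularization $\gamma$ is varied, the bandwidth of the Gaussian kernel is varied, and on the larger data sets $K$ is replaced by a matrix made of $4000$ random Fourier features. Each change gives a new distribution of landmarks. This paper asks how these distributions are related:
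\begin{quote}
\emph{When can the samples for two kernels be drawn jointly so that one contains the other?}
\end{quote}
Such a coupling compares at once all monotone statistics of the landmarks, including the Nystr\"om error of a fixed matrix, the conditioning of its submatrix and the smallest distance between landmarks. The difficulty comes from repulsion: a change that favours one point usually makes its neighbours less likely.

\paragraph{Stochastic domination.}
The basic result is that a DPP grows when its kernel grows in the Loewner order \citep{Lyons03,BBL09}. It holds in continuous spaces too \citep{Goldman10,Lyons14}, and \citet{Tripathi20} gives another proof for nested projections. Comparisons with Bernoulli and Poisson processes are also known \citep{LyonsSteif03,GeorgiiYoo05}. The Loewner order settles the dependence on $\gamma$. It says nothing about the bandwidth, since two different Gaussian kernel matrices have the same trace and are therefore incomparable. \citet[Section~2.4]{Lyons14} calls for further sufficient conditions. In Section~3.8 of the same survey, he asks whether the invariant holomorphic DPPs on the sphere, the plane and the hyperbolic disc increase with their parameter. We know of no earlier answer.

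\paragraph{Random features.}
Random Fourier features \citep{RahimiRecht07} have been used to sample DPPs approximately by \citet{Affandi13} and \citet{Tremblay19}, and random projections by \citet{Gillenwater12}. The usual justification is that the approximation is accurate when there are enough features. For Fourier features, a spectral approximation of $K+n\gamma\I$ takes about $1/\gamma$ of them in the worst case \citep{Avron17}. The experiments of \citet{FSS19} go down to $\gamma=10^{-7}$, far outside this range. Our comparison holds for every number of features.

\paragraph{Roadmap}
\begin{enumerate}
\item Section~\ref{sec:background} recalls DPP sampling and stochastic domination.
\item Section~\ref{sec:christoffel} gives a necessary and sufficient condition for two $\mathrm{L}$-ensembles to be nested under every weighting of the data: their Christoffel functions must be ordered (Theorem~\ref{thm:comparison}).
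\item Section~\ref{sec:narrow} deduces that entrywise products with correlation matrices only add points (Theorem~\ref{thm:schur}). This gives monotonicity in the bandwidth and a positive answer to the three questions of Lyons.
\item Section~\ref{sec:features} shows that random feature samples increase to an exact sample (Theorem~\ref{thm:features}). The proof rests on a concavity property of DPPs, whose exact range we determine.
\item Section~\ref{sec:counter} gives counterexamples to three plausible extensions. Proofs are deferred to the Appendix.
\end{enumerate}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$. Subsets of $[n]$ and families of subsets are in calligraphic letters, and random objects are in boldface. Matrices may be complex. The adjoint of $A$ is $A^*$, its pseudo-inverse is $A^+$, and $A\circ B$ is the entrywise product. The relation $A\preceq B$ means that $B-A$ is positive semidefinite (psd). A \emph{correlation matrix} is a psd matrix with unit diagonal. The columns of $A$ indexed by $\cC$ form $A_\cC$, and $A_{\cC\cC}$ is the principal submatrix. For a vector, $\eta>0$ is meant entrywise.

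\section{Landmark sampling and stochastic domination}\label{sec:background}

\subsection{DPP sampling}
For a psd matrix $L$, the $\mathrm{L}$-ensemble $\Y\sim\DPP(L)$ is the random subset of $[n]$ with
\[
\Pr(\Y=\cC)=\frac{\det L_{\cC\cC}}{\det(\I+L)}.
\]
Its marginal kernel is $P=L(\I+L)^{-1}$, that is, $\Pr(\cC\subseteq\Y)=\det P_{\cC\cC}$; see \citet{KuleszaTaskar12}. For landmark sampling, one takes $K=[k(x_i,x_j)]_{i,j}$ and $L=K/(n\gamma)$. Then $P=K(K+n\gamma\I)^{-1}$, the diagonal entries of $P$ are the ridge leverage scores, and $\E|\Y|=\Tr P$ is the effective dimension $\deff$. For $K\succ0$, the Nystr\"om approximation $N_\cC(K)=K_\cC K_{\cC\cC}^{-1}K_\cC^*$ satisfies
\begin{equation}\label{eq:meanerror}
\E\big(K-N_\Y(K)\big)=n\gamma P,
\end{equation}
as shown by \citet{DKM20} and \citet{FSS21}.

\subsection{Nested samples}
\begin{definition}[Stochastic domination]
A family $\cU$ of subsets of $[n]$ is \emph{increasing} if it contains all supersets of its members. We write $\Y\st\Y'$, and likewise for their laws, if $\Pr(\Y\in\cU)\le\Pr(\Y'\in\cU)$ for every increasing $\cU$. For $\Y\sim\DPP(L)$, we set $\Phi_\cU(L)=\Pr(\Y\in\cU)$.
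\end{definition}
By the theorem of \citet{Strassen65}, $\Y\st\Y'$ holds if and only if there is a coupling with $\Y\subseteq\Y'$ almost surely. Composing such couplings as a Markov chain realizes any increasing sequence of laws by nested sets. A nested coupling changes as few landmarks as possible on average, since its mean symmetric difference equals the trivial lower bound $\E|\Y'|-\E|\Y|$.

We use the following known result. It is usually stated for marginal kernels, and the present form follows because $L\mapsto L(\I+L)^{-1}$ is operator monotone.
\begin{theorem}[{\citealp{Lyons03,BBL09}; see \citealp[Thm.~2.9]{Lyons14}}]\label{thm:loewner}
If $0\preceq L\preceq L'$, then $\DPP(L)\st\DPP(L')$.
\end{theorem}

\section{Christoffel functions and stochastic domination}\label{sec:christoffel}

\subsection{Weighted Christoffel functions}
Let $\cH_L$ be the range of $L$, with the norm $\|f\|_L=(f^*L^+f)^{1/2}$. This is the reproducing kernel Hilbert space of $L$ on $[n]$. For weights $\eta>0$ and $z\in[n]$, the Christoffel function is
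\begin{equation}\label{eq:CF}
C^L_\eta(z)=\inf\Big\{\sum_{i=1}^n\eta_i|f_i|^2+\|f\|_L^2\ :\ f\in\cH_L,\ f_z=1\Big\},
\end{equation}
with $\inf\emptyset=+\infty$. For $L=K/(n\gamma)$, this is $n$ times the function studied by \citet{Pauwels18} and \citet{FSS19}. The same weights act on the DPP through
\[
L_\eta=\Diag(\eta)^{1/2}L\Diag(\eta)^{1/2},
\]
which multiplies the probability of $\cC$ by $\prod_{i\in\cC}\eta_i$, up to normalization. The link between the two, found in those papers, reads as follows in our normalization.
\begin{lemma}\label{lem:marginal}
If $\Y\sim\DPP(L_\eta)$, then $\Pr(z\in\Y)=\eta_z/C^L_\eta(z)$.
\end{lemma}

\subsection{The comparison theorem}
A Christoffel function only records the probability of a single point. Our first result says that comparing these probabilities for all weights is enough to compare the whole processes.
\begin{theorem}[Comparison by Christoffel functions]\label{thm:comparison}
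For $n\times n$ psd matrices $L$ and $L'$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\DPP(L_\eta)\st\DPP(L'_\eta)$ for all $\eta>0$.
\item[(ii)] $C^{L'}_\eta(z)\le C^L_\eta(z)$ for all $\eta>0$ and $z\in[n]$.
\item[(iii)] For all $f\in\cH_L$ and $z\in[n]$, there is $g\in\cH_{L'}$ such that
\[
g_z=f_z,\qquad |g_i|\le|f_i|\ \text{ for all } i\in[n],\qquad \|g\|_{L'}\le\|f\|_L .
\]
\end{enumerate}
\end{theorem}
Condition (iii) involves neither weights nor probabilities, and it is the one that we verify in applications. The Loewner order is the case where $g=f$ is always admissible. The new freedom is that $g$ may depend on $z$ and may be smaller than $f$ elsewhere. The condition is reminiscent of the criterion of \citet{Ouhabaz96} for the domination of semigroups.

The proof that (iii) implies (i) adapts the induction of \citet{FederMihail92}; see also \citet{Lyons03} and \citet{KahnNeiman10}. The induction goes through because (iii) survives both the inclusion and the exclusion of a point.

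\begin{remark}[All weights are needed]
Ordered leverage scores at $\eta=1$ do not suffice. The marginal kernels $\frac14\left(\begin{smallmatrix}2&0\\0&2\end{smallmatrix}\right)$ and $\frac14\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ give distinct processes with the same mean size, so neither contains the other. Conversely, Theorem~\ref{thm:comparison} does not claim to characterize domination for a single $\eta$.
\end{remark}

\section{Narrowing the kernel}\label{sec:narrow}

\subsection{Entrywise products}
Multiplying $f$ by the $z$-th column of a correlation matrix keeps its value at $z$ and damps it elsewhere. This is what condition (iii) requires.
\begin{theorem}[Entrywise products add points]\label{thm:schur}
For every psd matrix $L$ and every correlation matrix $M$,
\[
\DPP(L)\st\DPP(L\circ M).
\]
\end{theorem}
Two known facts are special cases. Taking $\cU=\{[n]\}$, replacing $L$ by $\epsilon L$ and letting $\epsilon\to0$ gives the inequality $\det L\le\det(L\circ M)$ of \citet{Oppenheim30}. Taking $M=\I$ gives domination by independent sampling, a discrete form of the result of \citet{GeorgiiYoo05}. As $L$ and $L\circ M$ have equal traces, Theorem~\ref{thm:loewner} never applies unless they coincide.

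\subsection{Bandwidth}
Let $\kappa$ be the characteristic function of a probability measure on $\mathbb{R}^d$, and let $K_\sigma=[\kappa((x_i-x_j)/\sigma)]_{i,j}$. Recall that $\kappa$ is \emph{self-decomposable} if, for every $c\in(0,1)$, there is a characteristic function $\kappa_c$ with $\kappa(u)=\kappa(cu)\kappa_c(u)$.
\begin{corollary}[Monotonicity in the bandwidth]\label{cor:bandwidth}
Let $\kappa$ be self-decomposable, for instance a Gaussian, Laplace, Mat\'ern or inverse multiquadric kernel. If $\sigma'\le\sigma$ and $\gamma'\le\gamma$, then, on every data set,
\begin{equation}\label{eq:bandwidth}
\DPP\big(K_\sigma/(n\gamma)\big)\st\DPP\big(K_{\sigma'}/(n\gamma')\big).
\end{equation}
For the Gaussian kernel, \eqref{eq:bandwidth} holds on every data set only if $\sigma'\le\sigma$ and $\gamma'\le\gamma$.
\end{corollary}
Hence, exact samples along a decreasing sequence of bandwidths can be chosen so that no landmark is ever discarded. Likewise, exact samples for a whole grid of pairs $(\gamma,\sigma)$ can all be placed inside the sample for the smallest $\gamma$ and $\sigma$.

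\subsection{The spherical, Ginibre and hyperbolic ensembles}
Theorem~\ref{thm:schur} passes to continuous spaces. For projection kernels, a constant factor no longer matters.
\begin{theorem}[Projection kernels]\label{thm:projection}
Let $\mu$ be a Radon measure on an open set $X\subseteq\mathbb{R}^d$. Let $k$ and $k'$ be continuous psd kernels whose integral operators are orthogonal projections of $L^2(\mu)$. Assume that $k'(x,y)=c\,k(x,y)\,m(x,y)$, where $c>0$ and $m$ is a psd kernel with $m(x,x)=1$. Then the DPPs with marginal kernels $k$ and $k'$ can be coupled so that the first is contained in the second.
\end{theorem}
The ranges of the two projections need not be nested. Table~\ref{tab:ensembles} lists the three families of \citet[Section~3.8]{Lyons14}; see \citet{HKPV09} for their properties. Each $k_a$ is a projection kernel, and its process has intensity $a$ with respect to $\mu$.

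\begin{table}[h]
\centering
\caption{Three families of projection DPPs. Here $A$ is the area measure, $\theta^b=e^{b\log\theta}$, and the principal branch of $\log(1-z\bar w)$ is used.\label{tab:ensembles}}
\begin{tabular}{lccccc}
\toprule
ensemble & $X$ & $\pi\,\rmd\mu/\rmd A$ & $\theta(z,w)$ & $k_a$ & parameter\\ \midrule
spherical & $\mathbb{C}$ & $(1+|z|^2)^{-2}$ & $\dfrac{1+z\bar w}{\sqrt{(1+|z|^2)(1+|w|^2)}}$ & $a\,\theta^{a-1}$ & $a=1,2,\dots$\\[10pt]
Ginibre & $\mathbb{C}$ & $1$ & $\log\theta=z\bar w-\frac{|z|^2+|w|^2}{2}$ & $a\,\theta^{a}$ & $a>0$\\[6pt]
hyperbolic & $|z|<1$ & $(1-|z|^2)^{-2}$ & $\dfrac{\sqrt{(1-|z|^2)(1-|w|^2)}}{1-z\bar w}$ & $a\,\theta^{a+1}$ & $a>0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Lyons' questions]\label{cor:lyons}
In each family of Table~\ref{tab:ensembles}, if $a<a'$, the process with parameter $a$ can be coupled inside the process with parameter $a'$.
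\end{corollary}
On the sphere, this says that $N$ points with joint density proportional to $\prod_{i<j}\|x_i-x_j\|^2$ can be extended to $N+1$ points with the corresponding density, without moving any of them. In the plane, the Ginibre process can be realized inside any shrunken copy of itself.

\section{Adding random features}\label{sec:features}

Let $\mathbf v,\mathbf v_1,\mathbf v_2,\dots$ be i.i.d.\ random vectors in $\mathbb{C}^n$ with $\E\,\mathbf v\mathbf v^*=K$. The main example is the random Fourier feature with entries $\sqrt2\cos(\langle\boldsymbol\omega,x_i\rangle+\mathbf b)$, where $\boldsymbol\omega$ has the real characteristic function $k(x,0)$ and $\mathbf b$ is an independent uniform phase. Define
\[
\hat{\mathbf K}_s=\frac1s\sum_{j=1}^s\mathbf v_j\mathbf v_j^*,\qquad
\hat{\mathbf P}_s=\hat{\mathbf K}_s(\hat{\mathbf K}_s+n\gamma\I)^{-1}.
\]
The matrix $\hat{\mathbf P}_s$ is the approximate projector kernel of \citet{FSS19}. Let $\Y_s$ be the set obtained by drawing $s$ features and then sampling from $\DPP(\hat{\mathbf K}_s/(n\gamma))$. Its law is a mixture of DPPs over the features.

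\begin{theorem}[Random feature samples increase to an exact sample]\label{thm:features}
For every $\gamma>0$, the sets $\Y_s$ can be coupled so that
\[
\Y_1\subseteq\Y_2\subseteq\Y_3\subseteq\cdots,\qquad \Y:=\bigcup_{s\ge1}\Y_s\sim\DPP\big(K/(n\gamma)\big).
\]
In this coupling, with $\boldsymbol\tau=\mathbf v^*(K+n\gamma\I)^{-1}\mathbf v$,
\begin{equation}\label{eq:missing}
\Pr(\Y_s\neq\Y)\ \le\ \E|\Y\setminus\Y_s|\ =\ \deff-\E\Tr\hat{\mathbf P}_s\ \le\ \E\Big[\frac{\boldsymbol\tau^2}{s+\boldsymbol\tau}\Big].
\end{equation}
\end{theorem}
Thus random features can only omit landmarks. No condition is placed on $s$, on the data, or on the features beyond unbiasedness.

\paragraph{Directions of concavity.}
The theorem would follow from Jensen's inequality if $\Phi_\cU$ were concave, but it is not. For instance, the probability of selecting two given points is quadratic in $L$ near $0$. What is true is concavity along the segments that trade one rank-one matrix for another.
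\begin{proposition}\label{prop:concave}
Let $\Delta$ be Hermitian. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $L\succeq0$ and every increasing $\cU$, the map $t\mapsto\Phi_\cU(L+t\Delta)$ is concave on $\{t:L+t\Delta\succeq0\}$.
\item[(ii)] Counted with multiplicity, $\Delta$ has at most one positive and at most one negative eigenvalue.
\end{enumerate}
\end{proposition}
Moving weight from one feature to another is a direction of this type, and such moves lead from $s$ equal weights to $s+1$ equal weights. Concavity under swaps was used for matrix concentration by \citet{HarveyOlver14}. A related fact, that a DPP is affine along rank-one changes of its marginal kernel, is recorded in \citet[Section~2.5]{Lyons14} and credited there to Ghosh and Krishnapur. Proposition~\ref{prop:concave} also yields a Jensen inequality for features with different laws.
\begin{corollary}\label{cor:jensen}
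Let $L_0\succeq0$, and let $\mathbf w_1,\dots,\mathbf w_r$ be independent square-integrable random vectors. For every increasing $\cU$,
\[
\E\,\Phi_\cU\Big(L_0+\sum_j\mathbf w_j\mathbf w_j^*\Big)\le\Phi_\cU\Big(L_0+\sum_j\E\,\mathbf w_j\mathbf w_j^*\Big).
\]
\end{corollary}

\paragraph{Discussion.}
First, diversity is never lost, even when it is measured with the true kernel. In the coupling, $K_{\Y_s\Y_s}$ is a principal submatrix of $K_{\Y\Y}$, so its smallest eigenvalue is no smaller and its condition number is no larger. Also, $\Pr(\cC\subseteq\Y_s)\le\det P_{\cC\cC}$ for all $\cC$ and $s$.

Second, the loss of accuracy has low rank. For $K\succ0$, we have $N_\cC(K)=K^{1/2}\Pi_\cC K^{1/2}$, where $\Pi_\cC$ projects onto the span of the columns of $K^{1/2}$ indexed by $\cC$. Therefore
\[
K-N_{\Y_s}(K)=\big(K-N_\Y(K)\big)+\mathbf R_s,\qquad \mathbf R_s\succeq0,\qquad \operatorname{rank}\mathbf R_s=|\Y\setminus\Y_s| .
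\]
The first term has mean $n\gamma P$ by \eqref{eq:meanerror}, and $\mathbf R_s$ decreases with $s$.

Third, the bound \eqref{eq:missing} is easy to evaluate, since $\E\boldsymbol\tau=\deff$. Fourier features have $\boldsymbol\tau\le2/\gamma$, so the mean number of missing landmarks is at most $2\deff/(2+s\gamma)$. Features reweighted by their leverage, as in \citet{Avron17}, have $\boldsymbol\tau=\deff$, and the bound becomes $\deff^2/(s+\deff)$.

By comparison, a spectral approximation combined with Theorem~\ref{thm:loewner} gives domination only by the DPP of an inflated kernel, on an event of high probability, and for large $s$. On the other hand, Theorem~\ref{thm:features} concerns the law averaged over the features, and says nothing about one fixed draw.

\section{Counterexamples}\label{sec:counter}

\subsection{A kernel that is not monotone in the bandwidth}
Self-decomposability cannot simply be dropped from Corollary~\ref{cor:bandwidth}. Take $\kappa(u)=\frac12e^{-u^2}+\frac12e^{-u^2/R^4}$, the data points $0,1,R$, and $L=K_\sigma$. As $R\to\infty$, the entry between the first two points tends to $(1+r)/2$ with $r=e^{-1/\sigma^2}$, and the other off-diagonal entries tend to $1/2$. A Schur complement gives
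\[
\Pr(3\in\Y)\to1-\Big(2-\frac1{5+r}\Big)^{-1}=\frac{4+r}{9+2r},
\]
which is strictly increasing in $\sigma$. So, for large $R$, the third point is less likely at $\sigma=1/2$ than at $\sigma=1$.

\subsection{Paired sine and cosine features}
A common variant of Fourier features uses both the sine and the cosine of each frequency. Each frequency then contributes a matrix of rank two, and Theorem~\ref{thm:features} fails. Take $k(x,y)=e^{-(x-y)^2/2}$, the points $-h,0,h$, and two standard normal frequencies. The approximate matrix has entries $\frac12\sum_{l=1}^2\cos(\boldsymbol\omega_l(x_i-x_j))$, and its determinant is
\[
\tfrac12\big(\sin^2\boldsymbol\omega_1h+\sin^2\boldsymbol\omega_2h\big)\big(\cos\boldsymbol\omega_1h-\cos\boldsymbol\omega_2h\big)^2
\sim\tfrac{h^6}{8}(\boldsymbol\omega_1^2+\boldsymbol\omega_2^2)(\boldsymbol\omega_1^2-\boldsymbol\omega_2^2)^2
\]
as $h\to0$. The right-hand side has mean $3h^6$, whereas $\det K\sim2h^6$. Both normalizing determinants tend to $1+1/\gamma$. By Fatou's lemma, for small $h$, the approximate sampler selects all three points more often than the exact one.

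\subsection{Independent leverage score sampling}
Theorem~\ref{thm:features} also relies on repulsion. Suppose that each point is kept independently with probability $[\hat{\mathbf P}_s]_{ii}$. Take two coincident points and Fourier features with random phases. All entries of $\hat{\mathbf K}_s$ equal a variable $\boldsymbol\xi\in[0,2]$ with $\E\boldsymbol\xi^2=1+1/(2s)$. Both points are kept with probability $\frac14\E[\boldsymbol\xi^2/(\boldsymbol\xi+\gamma)^2]$. For large $\gamma$, this exceeds the value $\frac14(1+\gamma)^{-2}$ given by the exact scores.

\section{Conclusion}
Weighted Christoffel functions decide exactly when one $\mathrm{L}$-ensemble contains another under all weightings. For the usual kernels, a smaller bandwidth only adds landmarks, and so does a larger number of random features. These results concern exact DPP sampling, and we make no such claim for the two adaptive algorithms of \citet{FSS19}. Our couplings come from Strassen's theorem, and we have no polynomial-time method to sample them. Such a method would turn a random feature sample into an exact one by adding a few points.

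\appendix

\section{Useful results and proofs for Section~\ref{sec:christoffel}}

\subsection{Useful results}
Let $L\setminus i$ be $L$ with row and column $i$ deleted. If $L_{ii}>0$, let $L/i$ be the Schur complement of $L_{ii}$ in $L$. For $\Y\sim\DPP(L)$, we always have $\Pr(i\in\Y)<1$, and $\Pr(i\in\Y)>0$ if and only if $L_{ii}>0$. Given $i\notin\Y$, the law of $\Y$ is $\DPP(L\setminus i)$. Given $i\in\Y$, the law of $\Y\setminus\{i\}$ is $\DPP(L/i)$, by the Schur determinant formula.

For any factorization $L=BB^*$, the space $\cH_L$ is the range of $B$, and
\begin{equation}\label{eq:quotient}
\|f\|_L=\min\{\|u\|_2: Bu=f\}.
\end{equation}
The next lemma collects standard facts on reproducing kernels \citep{Aronszajn50}.
\begin{lemma}\label{lem:rkhs}
\begin{enumerate}
\item[(a)] $f\in\cH_L$ and $\|f\|_L\le1$ if and only if $ff^*\preceq L$.
\item[(b)] The map $f\mapsto\Diag(\eta)^{1/2}f$ is an isometry from $\cH_L$ onto $\cH_{L_\eta}$.
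\item[(c)] $\cH_{L\setminus i}$ consists of the restrictions to $[n]\setminus\{i\}$ of the elements of $\cH_L$. The norm of a restriction is the least norm of its extensions.
\item[(d)] If $L_{ii}>0$, restriction is an isometry from $\{f\in\cH_L:f_i=0\}$ onto $\cH_{L/i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $f=Bu$ with $\|u\|_2\le1$, then $ff^*=Buu^*B^*\preceq L$. Conversely, $ff^*\preceq L$ forces $f\perp\ker L$, and testing on $L^+f$ gives $\|f\|_L^4\le\|f\|_L^2$. This proves (a). Let $\tilde B$ be $B$ without its $i$-th row, and let $\Pi$ be the orthogonal projector onto $\{u:[Bu]_i=0\}$. Parts (b), (c) and (d) follow from \eqref{eq:quotient} with the factors $\Diag(\eta)^{1/2}B$, $\tilde B$ and $\tilde B\Pi$ of $L_\eta$, $L\setminus i$ and $L/i$.
\end{proof}
The following is the Feder--Mihail property, in the terminology of \citet{KahnNeiman10}.
\begin{lemma}\label{lem:FM}
Let $\Y\sim\DPP(L)$ with $L\ne0$, and let $\cU$ be increasing. There is an index $i$ with $L_{ii}>0$ and $\Pr(\Y\in\cU\mid i\in\Y)\ge\Pr(\Y\in\cU\mid i\notin\Y)$.
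\end{lemma}
\begin{proof}
By Theorem~\ref{thm:loewner}, $t\mapsto\Phi_\cU(tL)$ is nondecreasing. Its derivative at $t=1$ is
\[
\operatorname{Cov}(|\Y|,1_{\Y\in\cU})=\sum_{i:L_{ii}>0}\operatorname{Cov}(1_{i\in\Y},1_{\Y\in\cU}).
\]
The sum is nonempty, so one of its terms is nonnegative.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:marginal}}
\begin{proof}
Let $L=BB^*$ and $D=\Diag(\eta)$. By \eqref{eq:quotient},
\[
C^L_\eta(z)=\inf\{u^*(\I+B^*DB)u:[Bu]_z=1\}=1/[B(\I+B^*DB)^{-1}B^*]_{zz}.
\]
The push-through identity gives $D^{1/2}B(\I+B^*DB)^{-1}B^*D^{1/2}=L_\eta(\I+L_\eta)^{-1}$, which is the marginal kernel of $\DPP(L_\eta)$. Comparing the entries $(z,z)$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is Lemma~\ref{lem:marginal} applied to the increasing event $\{z\in\Y\}$. Also, (iii)$\Rightarrow$(ii) is immediate from \eqref{eq:CF}. Two implications remain.

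\medskip\noindent\textbf{(ii) implies (iii).}
If $f_z=0$, take $g=0$. Otherwise, rescale so that $f_z=1$. Let $\mathcal S$ be the set of $(r_0,\dots,r_n)\in\mathbb{R}^{n+1}$ for which some $g\in\cH_{L'}$ satisfies
\[
g_z=1,\qquad \|g\|_{L'}^2\le r_0,\qquad |g_i|^2\le r_i\ \text{ for all } i\in[n].
\]
This set is convex and closed, it lies in the nonnegative orthant, and it is stable under increasing the coordinates. It is nonempty because $C^{L'}_\eta(z)\le C^L_\eta(z)<\infty$. We must show that it contains $p=(\|f\|_L^2,|f_1|^2,\dots,|f_n|^2)$.

If not, there is a vector $w$ with $\langle w,p\rangle<\inf_{r\in\mathcal S}\langle w,r\rangle$, and necessarily $w\ge0$. Adding a small positive number to every entry of $w$ does not decrease the infimum and preserves the strict inequality. So we may assume $w>0$. With $\eta_i=w_i/w_0$, we obtain
\[
C^L_\eta(z)\le\langle w,p\rangle/w_0<\inf_{r\in\mathcal S}\langle w,r\rangle/w_0=C^{L'}_\eta(z),
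\]
which contradicts (ii).

\medskip\noindent\textbf{(iii) implies (i).}
By Lemma~\ref{lem:rkhs}(b), property (iii) passes from $(L,L')$ to $(L_\eta,L'_\eta)$. It is thus enough to show that (iii) implies $\Phi_\cU(L)\le\Phi_\cU(L')$ for all increasing $\cU$. We use induction on $n$, the case $n=0$ being trivial.

Let $p_i$ and $p_i'$ be the probabilities that $i$ is selected under $L$ and $L'$. By (ii) and Lemma~\ref{lem:marginal}, $p_i\le p_i'$ for all $i$. If $L'=0$, then $L=0$ and we are done. Otherwise, let $i$ be given by Lemma~\ref{lem:FM} for $L'$ and $\cU$.

Property (iii) holds for $(L\setminus i,L'\setminus i)$. Indeed, by Lemma~\ref{lem:rkhs}(c), we may extend $f\in\cH_{L\setminus i}$ without changing its norm, apply (iii), and restrict the resulting $g$. If $p_i>0$, property (iii) also holds for $(L/i,L'/i)$. To see this, extend $f\in\cH_{L/i}$ by $f_i=0$ and apply (iii). Since $|g_i|\le|f_i|=0$, Lemma~\ref{lem:rkhs}(d) applies to $g$.

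Consider the increasing families of subsets of $[n]\setminus\{i\}$ given by $\cU_0=\{\cC:\cC\in\cU\}$ and $\cU_1=\{\cC:\cC\cup\{i\}\in\cU\}$. The choice of $i$ means that $\Phi_{\cU_1}(L'/i)\ge\Phi_{\cU_0}(L'\setminus i)$. Therefore
\begin{align*}
\Phi_\cU(L')&=p_i'\,\Phi_{\cU_1}(L'/i)+(1-p_i')\,\Phi_{\cU_0}(L'\setminus i)\\
&\ge p_i\,\Phi_{\cU_1}(L'/i)+(1-p_i)\,\Phi_{\cU_0}(L'\setminus i)&&\text{(since $p_i\le p_i'$)}\\
&\ge p_i\,\Phi_{\cU_1}(L/i)+(1-p_i)\,\Phi_{\cU_0}(L\setminus i)&&\text{(by induction)}\\
&=\Phi_\cU(L),
\end{align*}
where the terms with a factor $p_i$ are omitted if $p_i=0$.
\end{proof}

\section{Proofs for Section~\ref{sec:narrow}}

\subsection{Proof of Theorem~\ref{thm:schur}}
\begin{proof}
We check condition (iii) of Theorem~\ref{thm:comparison}. By scaling, assume $\|f\|_L=1$. Let $m$ be the $z$-th column of $M$, and put $g=f\circ m$. Since $m_z=1$ and $|m_i|\le1$, we have $g_z=f_z$ and $|g_i|\le|f_i|$. Now $ff^*\preceq L$ by Lemma~\ref{lem:rkhs}(a), and $mm^*\preceq M$ because $M-mm^*$ is the Schur complement $M/z$ padded with zeros. The Schur product theorem, used twice, gives
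\[
gg^*=(ff^*)\circ(mm^*)\preceq L\circ(mm^*)\preceq L\circ M .
\]
By Lemma~\ref{lem:rkhs}(a), $g\in\cH_{L\circ M}$ and $\|g\|_{L\circ M}\le1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bandwidth}}
\begin{proof}
If $c=\sigma'/\sigma<1$, then $K_{\sigma'}=K_\sigma\circ M$ with the correlation matrix $M_{ij}=\kappa_c((x_i-x_j)/\sigma')$. Theorem~\ref{thm:schur} deals with the change of $\sigma$, and Theorem~\ref{thm:loewner} with the change of $\gamma$.

\medskip\noindent\textbf{Examples.}
For $\kappa(u)=e^{-\|u\|^\beta}$ with $0<\beta\le2$, take $\kappa_c(u)=e^{-(1-c^\beta)\|u\|^\beta}$. This covers the Gaussian and Laplace kernels. The inverse multiquadric and Mat\'ern kernels have the form $\kappa(u)=\E\,e^{-\mathbf T\|u\|^2}$, where $\mathbf T$ has a gamma law and an inverse gamma law, respectively. These laws are self-decomposable \citep{Halgreen79}: $\mathbf T$ has the law of $c^2\mathbf T+\mathbf T_c$ for some independent $\mathbf T_c\ge0$. Take $\kappa_c(u)=\E\,e^{-\mathbf T_c\|u\|^2}$.

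\medskip\noindent\textbf{Converse for the Gaussian kernel.}
A data set with one point gives $\gamma'\le\gamma$. Next, take $n$ collinear points with spacing $h$, so that $[K_\sigma]_{ij}=q^{(i-j)^2}$ with $q=e^{-h^2/(2\sigma^2)}$. The Vandermonde formula gives
\[
\det K_\sigma=\prod_{i<j}\big(1-q^{2(j-i)}\big)\sim(h/\sigma)^{n(n-1)}\prod_{i<j}(j-i)\qquad\text{as } h\to0,
\]
while $\det(\I+K_\sigma/(n\gamma))\to1+1/\gamma$. Applying \eqref{eq:bandwidth} to $\cU=\{[n]\}$ and letting $h\to0$ yields
\[
\Big(\frac\sigma{\sigma'}\Big)^{n(n-1)}\Big(\frac\gamma{\gamma'}\Big)^n\,\frac{1+1/\gamma}{1+1/\gamma'}\ge1 .
\]
This holds for all $n$ only if $\sigma'\le\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:projection} and Corollary~\ref{cor:lyons}}
\begin{proof}[Proof of Theorem~\ref{thm:projection}]
We regard point processes as random counting measures, with the vague topology. The existence of a nested coupling is preserved by convergence in law. Indeed, the couplings form a tight family, and $\{(\xi,\xi'):\xi\le\xi'\}$ is closed. We take three limits in turn.

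\medskip\noindent\textbf{From finite sets to a compact set.}
Fix a compact $\Lambda\subset X$. For a continuous psd kernel $\ell$ and a finite measure $\nu$ on $\Lambda$, let $\mathbb{P}_{\ell,\nu}$ be the law under which a bounded function $F$ has mean
\begin{equation}\label{eq:janossy}
\frac1Z\sum_{r\ge0}\frac1{r!}\int F(\delta_{x_1}+\dots+\delta_{x_r})\det[\ell(x_i,x_j)]_{i,j\le r}\,\rmd\nu^{\otimes r},
\end{equation}
where $Z\ge1$ is the normalization. If $\nu=\sum_i\eta_i\delta_{x_i}$ has finite support, this law is $\DPP(L_\eta)$ with $L=[\ell(x_i,x_j)]_{i,j}$. For such $\nu$ and any $t>0$, Theorem~\ref{thm:schur} shows that $\mathbb{P}_{tck,\nu}$ can be nested in $\mathbb{P}_{tk',\nu}$.

Let finitely supported measures $\nu_j$ converge weakly to $\mu|_\Lambda$. For bounded continuous $F$, each integral in \eqref{eq:janossy} converges. By Hadamard's inequality, the $r$-th term is at most $\|F\|_\infty b^r/r!$, with $b$ independent of $j$. So the laws converge, and $\mathbb{P}_{tck,\mu|_\Lambda}$ can be nested in $\mathbb{P}_{tk',\mu|_\Lambda}$.

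\medskip\noindent\textbf{From a compact set to the whole space.}
We use two standard facts \citep[see][]{ShiraiTakahashi03}. First, $\mathbb{P}_{\ell,\mu|_\Lambda}$ is the DPP with marginal kernel $\mathcal L(\I+\mathcal L)^{-1}$, where $\mathcal L$ is the integral operator of $\ell$ on $\Lambda$. Second, DPPs converge in law if the compressions of their marginal kernels to every compact set converge in trace norm.

Let $\Pi$ be the projection with kernel $k$, and let $\chi_\Lambda$ denote multiplication by the indicator of $\Lambda$. For $\ell=tk$, we have $\mathcal L=t\chi_\Lambda\Pi\chi_\Lambda$. By the push-through identity, the compression of the marginal kernel to a compact $\Gamma\subseteq\Lambda$ is
\[
(\chi_\Gamma\Pi)\;t\,(\I+t\,\Pi\chi_\Lambda\Pi)^{-1}\,(\chi_\Gamma\Pi)^* .
\]
Let $\Lambda$ run through a compact exhaustion of $X$. The middle factor stays bounded and converges strongly to $t(\I+t\Pi)^{-1}$. The operator $\chi_\Gamma\Pi$ is Hilbert--Schmidt, because $\chi_\Gamma\Pi\chi_\Gamma$ has a continuous psd kernel and is thus of trace class. Hence the product converges in trace norm to $\frac t{1+t}\chi_\Gamma\Pi\chi_\Gamma$.

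Applying this to $tck$ and to $tk'$ shows that the DPP with kernel $\frac{tc}{1+tc}k$ can be nested in the DPP with kernel $\frac t{1+t}k'$.

\medskip\noindent\textbf{Removing the regularization.}
Let $t\to\infty$ and use the second fact once more.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lyons}]
In each family, $k_{a'}=(a'/a)\,k_a\,\theta^{b}$ with $b=a'-a$, and $\theta^b(z,z)=1$. Up to a factor $\rho(z)\rho(w)$ with $\rho>0$, the kernel $\theta^b$ is $(1+z\bar w)^b$ with $b$ a positive integer, or $e^{bz\bar w}$, or $(1-z\bar w)^{-b}$. Each is a power series in $z\bar w$ with nonnegative coefficients, and is therefore psd. Theorem~\ref{thm:projection} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:features}}

Throughout, $\cU$ is a fixed increasing family and $\Phi=\Phi_\cU$.

\subsection{Proof of Proposition~\ref{prop:concave}}
The main step is the following lemma.
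\begin{lemma}[Concavity under swaps]\label{lem:swap}
For $L_0\succeq0$ and $v,w\in\mathbb{C}^n$, the map $t\mapsto\Phi(L_0+tvv^*+(1-t)ww^*)$ is concave on $[0,1]$.
\end{lemma}
\begin{proof}
For $n=1$, the function $\Phi(L)$ is constant or equal to $L/(1+L)$. So let $n\ge2$. By continuity, we may assume $L_0\succ0$. Choose an $n\times2$ matrix $B$ whose range contains $v$ and $w$, normalized so that $B^*(\I+L_0)^{-1}B=\I_2$. Write $v=Bp$ and $w=Bq$.

\medskip\noindent\textbf{Reduction to dimension two.}
Let $V$ be a $2\times2$ psd matrix. The matrix determinant lemma gives
\begin{align*}
\det(\I+L_0+BVB^*)&=\det(\I+L_0)\,\det(\I_2+V),\\
\det(L_0+BVB^*)_{\cC\cC}&=\det(L_0)_{\cC\cC}\,\big(1+\Tr(W_\cC V)+\det W_\cC\det V\big),
\end{align*}
where $W_\cC$ is a Hermitian $2\times2$ matrix that does not depend on $V$. Recall that $\det(\I_2+V)=1+\Tr V+\det V$. Summing over $\cC\in\cU$, we find a Hermitian $G$ and a real $h$ such that
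\begin{equation}\label{eq:psi}
\Psi(V):=\Phi(L_0+BVB^*)-\Phi(L_0)=\frac{\Tr(GV)+h\det V}{\det(\I_2+V)} .
\end{equation}

\medskip\noindent\textbf{Signs of the coefficients.}
Let $g_1\ge g_2$ be the eigenvalues of $G$, with orthonormal eigenvectors $u_1,u_2$. By Theorem~\ref{thm:loewner}, $\Psi$ is nondecreasing in the Loewner order. From $\Psi(u_2u_2^*)\ge\Psi(0)=0$, we get $g_2\ge0$. From $\Psi(r\I_2)\ge\Psi(ru_1u_1^*)$ and $r\to\infty$, we get $h\ge g_1$.

\medskip\noindent\textbf{A sum of three concave terms.}
For $2\times2$ matrices, $V(\I_2+V)^{-1}=(V+\det(V)\I_2)/\det(\I_2+V)$. Since $G=g_2\I_2+(g_1-g_2)u_1u_1^*$, formula \eqref{eq:psi} can be rewritten as
\[
\Psi(V)=g_2\Big(1-\frac1{\det(\I_2+V)}\Big)+(g_1-g_2)\,u_1^*V(\I_2+V)^{-1}u_1+(h-g_1)\,\frac{\det V}{\det(\I_2+V)},
\]
and the three coefficients are nonnegative. The first term is concave in $V$ because $\log\det$ is concave. The second is concave because $V(\I_2+V)^{-1}=\I_2-(\I_2+V)^{-1}$ and inversion is operator convex.

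For the third, restrict to $V=tpp^*+(1-t)qq^*$. Put $\alpha=1+\|p\|_2^2$, $\beta=1+\|q\|_2^2$ and $\delta=|\det(p,q)|^2$. Then $\det V/\det(\I_2+V)=\phi(t)/(1+\phi(t))$, where
\[
\phi(t)=\frac{\det V}{1+\Tr V}=\frac{\delta\,t(1-t)}{t\alpha+(1-t)\beta}
=\delta\min_{y\in\mathbb{R}}\Big(\frac{1-t}{\alpha}\,y^2+\frac t\beta\,(1-y)^2\Big).
\]
As a minimum of affine functions, $\phi$ is concave. Since $\phi\mapsto\phi/(1+\phi)$ is increasing and concave on $[0,\infty)$, the third term is concave in $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
Assume (ii), so that $\Delta=vv^*-ww^*$ for some possibly zero vectors. If $A\succ0$ and $\epsilon>0$ is small, then for $|t|\le\epsilon$,
\[
A+t\Delta=(A-\epsilon vv^*-\epsilon ww^*)+(\epsilon+t)vv^*+(\epsilon-t)ww^*,
\]
with a psd first term. By Lemma~\ref{lem:swap}, $t\mapsto\Phi(A+t\Delta)$ is concave near $0$. Hence $\Phi$ is concave on every segment of direction $\Delta$ made of positive definite matrices. Adding a small multiple of $\I$ and passing to the limit gives (i).

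Conversely, suppose that (ii) fails. Changing the sign of $\Delta$ if needed, let $\delta_1,\delta_2>0$ be two of its eigenvalues. Let $\Pi$ be the projector onto the orthogonal complement of two corresponding orthonormal eigenvectors. Take $\cU=\{[n]\}$ and $L=R\,\Pi$ with $R>\|\Delta\|_2$. For $t\in[0,1]$, we have $L+t\Delta\succeq0$, and
\[
\Phi(L+t\Delta)\to\frac{t^2\delta_1\delta_2}{(1+t\delta_1)(1+t\delta_2)}\qquad\text{as } R\to\infty.
\]
The limit is strictly convex near $t=0$, so (i) fails for some $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:features} and Corollary~\ref{cor:jensen}}
\begin{proof}[Proof of Theorem~\ref{thm:features}]
Put $\mathbf w_j=\mathbf v_j/\sqrt{n\gamma}$, $L=K/(n\gamma)$ and $\hat{\mathbf L}_s=\frac1s\sum_{j\le s}\mathbf w_j\mathbf w_j^*$. Then $\Pr(\Y_s\in\cU)=\E\,\Phi(\hat{\mathbf L}_s)$.

\medskip\noindent\textbf{Monotonicity in $s$.}
Fix $L_0\succeq0$; only $L_0=0$ is needed for the theorem. For $a\in[0,\infty)^{s+1}$, let
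\[
F(a)=\E\,\Phi\Big(L_0+\sum_{j=1}^{s+1}a_j\mathbf w_j\mathbf w_j^*\Big).
\]
This function is symmetric, since the features are i.i.d. By Lemma~\ref{lem:swap}, it is concave when two coordinates vary with a fixed sum. So $F$ does not decrease when a pair of coordinates is replaced by a convex combination of that pair and its transposition.

Start from $a=(1/s,\dots,1/s,0)$ and set $\delta=1/(s(s+1))$. For $j=1,\dots,s$, transfer $\delta$ from coordinate $j$ to the last coordinate. The $j$-th transfer replaces $(1/s,(j-1)\delta)$ by $(1/(s+1),j\delta)$. It is of the allowed type, because $(j-1)\delta\le1/(s+1)\le1/s$. At the end, all coordinates equal $1/(s+1)$. Hence $\E\,\Phi(L_0+\hat{\mathbf L}_s)$ is nondecreasing in $s$. By the law of large numbers and bounded convergence,
\begin{equation}\label{eq:increase}
\E\,\Phi(L_0+\hat{\mathbf L}_s)\ \uparrow\ \Phi(L_0+L)\qquad\text{as } s\to\infty .
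\end{equation}
Taking $L_0=0$, we get $\Y_s\st\Y_{s+1}$ for all $s$, and Strassen's theorem provides a nested sequence. This sequence is eventually constant, so \eqref{eq:increase} identifies the law of its union as $\DPP(L)$.

\medskip\noindent\textbf{Counting the missing landmarks.}
The first two relations in \eqref{eq:missing} follow from $\Y_s\subseteq\Y$ and $\E|\Y_s|=\E\Tr\hat{\mathbf P}_s$. For the last one, we leave one feature out. Let $\mathbf A=\I+\frac1s\sum_{j=2}^s\mathbf w_j\mathbf w_j^*$ and $\mathbf x=\mathbf w_1^*\mathbf A^{-1}\mathbf w_1$, and realize $\boldsymbol\tau$ as $\mathbf w_1^*(\I+L)^{-1}\mathbf w_1$. By symmetry and the Sherman--Morrison formula,
\[
\E\Tr\hat{\mathbf P}_s=\E\big[\mathbf w_1^*(\I+\hat{\mathbf L}_s)^{-1}\mathbf w_1\big]=s\,\E\Big[\frac{\mathbf x}{s+\mathbf x}\Big].
\]
On the event $\mathbf w_1\neq0$, we have $1/\mathbf x=\min\{u^*\mathbf Au:u^*\mathbf w_1=1\}$. The matrix $\mathbf A$ is independent of $\mathbf w_1$, and $\E\mathbf A\preceq\I+L$. Therefore $\E[1/\mathbf x\mid\mathbf w_1]\le1/\boldsymbol\tau$. Since $y\mapsto1/(1+sy)$ is convex and decreasing, Jensen's inequality gives
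\[
\E\Big[\frac{\mathbf x}{s+\mathbf x}\,\Big|\,\mathbf w_1\Big]\ge\frac{\boldsymbol\tau}{s+\boldsymbol\tau},
\]
which also holds trivially when $\mathbf w_1=0$. Finally, $\E\boldsymbol\tau=\deff$, so that
\[
\deff-\E\Tr\hat{\mathbf P}_s\le\E\Big[\boldsymbol\tau-\frac{s\boldsymbol\tau}{s+\boldsymbol\tau}\Big]=\E\Big[\frac{\boldsymbol\tau^2}{s+\boldsymbol\tau}\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jensen}]
The term $s=1$ of \eqref{eq:increase} gives $\E\,\Phi(L_0+\mathbf w\mathbf w^*)\le\Phi(L_0+\E\,\mathbf w\mathbf w^*)$ for every $L_0\succeq0$ and every square-integrable $\mathbf w$. Apply this to each $\mathbf w_j$ in turn, conditionally on the remaining vectors.
\end{proof}

\end{document}
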